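# A Variable Metric Forward-Backward Algorithm with Optimal Worst-Case Łojasiewicz Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metrics derived from the Majorize-Minimize (MM) principle are used to accelerate the Forward-Backward algorithm. Yet the rates proved for them under the Kurdyka-Łojasiewicz (KL) inequality with exponent $\theta$ are those of the Euclidean metric: linear if $\theta\le 1/2$, and $O(\ell^{-1/(2\theta-1)})$ in values otherwise. We determine how much a metric can gain. The objective is a coercive sum of a nonconvex $C^4$ function and a convex polyhedral function, and it satisfies the KL inequality on each cell of the latter. Metrics are only required to satisfy a weak majorization condition: the quadratic model dominates the smooth term at the new iterate, and the step stays in the current level set. We construct metrics for which the iterates converge to a critical point, linearly if $\theta\le 3/4$, and at the rate $O(\ell^{-3/(4\theta-3)})$ in values otherwise. For smooth objectives, the same rates are reached by models which majorize along the whole step. Conversely, in the worst case over initial points and for stepsizes bounded away from 2, no metrics improve this exponent. In the same worst-case sense, no MM algorithm with convex surrogates improves the threshold $3/4$. With two blocks, with a curved constraint, or with global majorants, there are problems on which no metrics improve the worst-case Euclidean rate.

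## 1 Introduction

We consider the problem

$$\text{minimize}\quad G:=F+R \quad\text{over } \mathbb R^N, \tag{1}$$

where $F$ is smooth and possibly nonconvex, $R$ is proper, lower semicontinuous and convex, and $G$ is coercive. When $R$ is separable over $J\ge1$ blocks of variables, (1) can be addressed with the *Block Coordinate Variable Metric Forward-Backward* algorithm of Chouzenoux, Pesquet and Repetti [8]. Its $\ell$-th iteration selects a block $j_\ell$, a symmetric positive definite (SPD) matrix $A_\ell$ acting on this block, and a stepsize $\gamma_\ell\in(0,2)$. It then sets

$$x_{\ell+1}=x_\ell+d_\ell,\qquad d_\ell=\operatorname*{argmin}_{d\ \text{supported on block } j_\ell}\ \langle\nabla F(x_\ell),d\rangle+\frac1{2\gamma_\ell}\|d\|^2_{A_\ell}+R(x_\ell+d). \tag{2}$$

The MM principle asks that the model

$$Q_\ell(d):=F(x_\ell)+\langle\nabla F(x_\ell),d\rangle+\tfrac12\|d\|^2_{A_\ell}$$

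dominate $F(x_\ell+d)$.

The purpose of $A_\ell$ is acceleration, and the experiments in [8] show a large gain. The convergence theory does not reflect it. For uniformly bounded metrics and a Łojasiewicz exponent $\theta$, convergence is linear if $\theta\le1/2$. Otherwise, the errors are $O(\ell^{-(1-\theta)/(2\theta-1)})$ on the iterates and $O(\ell^{-1/(2\theta-1)})$ on the values [8, 11]. The same rates hold with scalar metrics, in the framework of [2, 3, 5]. This leaves open what the *best* metrics can achieve, once the uniform bounds are dropped and majorization is only imposed locally.

Faster rates are known for other types of methods. Cubic regularization moves the threshold of linear convergence to $2/3$ [23], and nonconvex surrogates of order $p$ move it to $p/(p+1)$ [20]. Nonmonotone long gradient steps give nearly linear local convergence under quartic growth and a constant rank condition [9]. For convex problems, a regularized Newton metric is known to benefit from a Lipschitz third derivative [10]. For smooth nonconvex problems, the third-order complexity $\varepsilon^{-4/3}$ is reached, up to logarithmic factors, by cutting planes [14] and by proximal point Newton methods [13]. These nonconvex methods are not required to satisfy a quadratic majorization condition. To our knowledge, the limit of acceleration within (2) has not been identified.

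We obtain the following results, under the majorization conditions of Definition 2.1.

* Let $J=1$, let $F$ be $C^4$ and $R$ polyhedral, and let the KL inequality hold on each cell of $R$. Then computable metrics satisfying the weak majorization condition give linear convergence for $\theta\le3/4$, and the rate $\ell^{-3/(4\theta-3)}$ for $\theta>3/4$ (Theorems 3.1 and 3.2). No strict complementarity or rank condition is needed.
* If $R=0$, there exist metrics with the same rates whose models majorize $F$ along each whole step (Theorem 4.1).
* In the worst case over initial points, the exponent $3/(4\theta-3)$ is optimal for stepsizes bounded away from 2. The threshold $3/4$ is optimal among all MM algorithms with convex surrogates (Theorem 3.3). The examples include polynomials, so more smoothness does not help.
* In the same worst-case sense, the whole gain in the exponent can be lost if $J=2$, if $R$ is the indicator function of a curved convex set, or if majorization is imposed on all of $\operatorname{dom}R$ (Theorem 3.4). In particular, no choice of metrics improves the worst-case rate on the iterates obtained in [8] for block methods.

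Our construction uses a cubic Taylor model with a quadratic regularizer, as in [6]. Local minima of cubic polynomials are known to be tractable [1, 15]. We need a different property: from any noncritical point, a cubic can be descended *along a straight line*, either to a critical point or to infinity. The lower bounds count the segments needed to follow a curved valley. Jarre [17] used such a count to show an exponential dependence on the dimension for Nesterov's Chebyshev-Rosenbrock function.

Section 2 states the assumptions and the algorithm. Section 3 establishes convergence, the rates and their optimality. Section 4 constructs the search directions and discusses the phase retrieval problem of [8].

## 2 Proposed Optimization Method

### 2.1 Analysis background

We write $\|d\|_A^2=\langle d,Ad\rangle$. A point $x$ is *critical* if $0\in\partial G(x)=\nabla F(x)+\partial R(x)$. Derivatives are measured in the operator norm of multilinear forms.

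A convex function $R$ is *polyhedral* if its epigraph is a polyhedron [22, Sec. 19]. Then $\partial R$ is nonempty on $\operatorname{dom}R$, and $\operatorname{dist}(0,\partial R(\cdot))$ is bounded there. Projecting the relative interiors of the faces of the epigraph contained in the graph of $R$ gives a finite partition of $\operatorname{dom}R$ into relatively open convex sets, called *cells*. The function $R$ is affine on the closure $\overline\Phi$ of a cell $\Phi$, and $\overline\Phi\setminus\Phi$ is a union of cells of smaller dimension.

Let $V_\Phi$ be the linear space parallel to $\Phi$. Let $G_\Phi$ be the sum of $F$ and of the affine extension of $R|_\Phi$ to the affine hull of $\Phi$. Its gradient is denoted by $\nabla_\Phi G(x)\in V_\Phi$.

**Lemma 2.1.** *Let $J=1$, let $R$ be polyhedral, and let $x\in\Phi$ and $x+d\in\overline\Phi$ satisfy $\langle\nabla_\Phi G(x),d\rangle<0$. Let $\gamma>0$, $r\in\partial R(x)$ and $s=\nabla F(x)+r$. Then*

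$$A:=\gamma\Big(\frac{ss^\top}{-\langle s,d\rangle}+\mathrm I_N-\frac{dd^\top}{\|d\|^2}\Big) \tag{3}$$

*is SPD, and iteration (2) with $(A,\gamma)$ maps $x$ to $x+d$. Moreover,*

$$R(x+d)=R(x)+\langle r,d\rangle,\qquad \|d\|_A^2=-\gamma\langle s,d\rangle=-\gamma\langle\nabla_\Phi G(x),d\rangle. \tag{4}$$

*Proof.* The function $R-\langle r,\cdot\rangle$ is affine on $\overline\Phi$ and minimal at the relative interior point $x$. It is thus constant on $\overline\Phi$. This gives the first identity in (4), as well as $r\in\partial R(x+d)$ and $\langle s,d\rangle=\langle\nabla_\Phi G(x),d\rangle<0$.

The matrix $A$ is positive semidefinite. If $\|v\|_A=0$, then $v$ is parallel to $d$ and orthogonal to $s$, so $v=0$. Finally, $Ad=-\gamma s$. This yields the second identity and the optimality condition $\nabla F(x)+\gamma^{-1}Ad+r=0$. $\square$

We will use the classical Markov inequalities. For a polynomial $\pi$ of degree at most 3,

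$$\max_{[0,1]}|\pi'|\le18\max_{[0,1]}|\pi|,\qquad |\pi'''|\le192\max_{[0,1]}|\pi|. \tag{5}$$

### 2.2 Assumptions

Except in Section 3.4, we take $J=1$ and make the following assumptions.

**Assumption 2.1.** *The function $F$ is $C^4$ on $\mathbb R^N$, $R$ is proper, convex and polyhedral, and $G$ is coercive.*

**Assumption 2.2.** *For every $\xi\in\mathbb R$ and every bounded set $B$, there exist $\kappa>0$, $\zeta\in(0,1]$ and $\theta\in(0,1)$ such that*

$$\|\nabla_\Phi G(x)\|\ge\kappa\,(G(x)-\xi)^\theta \tag{6}$$

*for every cell $\Phi$ and every $x\in\Phi\cap B$ with $0<G(x)-\xi\le\zeta$.*

**Remark 2.1.**

(i) Assumption 2.2 holds if $F$ is real analytic or semi-algebraic, by the Łojasiewicz inequality [18, 19] for the finitely many functions $G_\Phi$.

(ii) If $R=0$, then (6) is the usual KL inequality. In general, $\nabla_\Phi G(x)$ is the projection of $\partial G(x)$ onto $V_\Phi$, so the best exponent in (6) may exceed the usual exponent of $G$. Corollary 3.1 provides an exponent at minimizers with polynomial growth.

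(iii) Since $\zeta\le1$, inequality (6) remains true when $\theta$ is increased.

No bounds are imposed on the eigenvalues of $A_\ell$. We consider two local forms of the majorization condition, for any number of blocks.

**Definition 2.1.** *An iteration of (2) satisfies the* segment majorization condition *if*

$$(\forall t\in[0,1])\quad F(x_\ell+td_\ell)\le Q_\ell(td_\ell). \tag{S}$$

*It satisfies the* weak majorization condition *if*

$$F(x_{\ell+1})\le Q_\ell(d_\ell)\quad\text{and}\quad(\forall t\in[0,1])\ \ G(x_\ell+td_\ell)\le G(x_\ell). \tag{W}$$

**Remark 2.2.** Condition (S) holds for the global majorants of [8], and for local majorants valid on any convex set containing the step. It implies (W). Indeed, the optimality condition in (2) and the convexity of $R$ give

$$\langle\nabla F(x_\ell),d_\ell\rangle+R(x_{\ell+1})-R(x_\ell)\le-\gamma_\ell^{-1}\|d_\ell\|^2_{A_\ell}. \tag{7}$$

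Hence the convex function $t\mapsto Q_\ell(td_\ell)+R(x_\ell+td_\ell)$ is at most $G(x_\ell)$ at both ends of $[0,1]$.

The first part of (W) is the only instance of majorization used in the convergence proof of [8]. The second part underlies the capture property of MM methods [16].

### 2.3 Algorithm

The search directions are provided by the next result, proved in Section 4.2.

**Proposition 2.1.** *Let $f$ be a $C^4$ function on a Euclidean space, with $f(0)=0$, $g:=\nabla f(0)\neq0$, and $\|D^4f\|\le L$ on the unit ball, where $L>0$. For every $\rho\in(0,1]$, one can compute a vector $h$ such that $\|h\|\le\rho$, $\langle g,h\rangle<0$,*

$$(\forall t\in[0,1])\quad f(th)\le\frac t{20}\langle g,h\rangle-\frac L2\rho^2t^2\|h\|^2, \tag{8}$$

*and either $\|h\|=\rho$ or $\|\nabla f(h)\|\le4L\rho^3$.*

Such a direction is called *long* if $\|h\|=\rho$, and *short* otherwise.

Let $E$ be a level set $\{G\le\text{const}\}$ containing $x_0\in\operatorname{dom}R$, and let $E_1$ be the set of points at distance at most 1 from $E$. Both sets are compact. Choose positive constants $L$ and $\beta$ such that

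$$\|D^4F\|\le L\ \text{ and }\ \|\nabla^2F\|\le\beta\ \text{ on }E_1,\qquad 2\operatorname{dist}(0,\partial G(\cdot))\le\beta\ \text{ on }E.$$

**Algorithm 1.** Set $\gamma_\ell\equiv19/10$ and repeat the following *cycle*, where $x$ denotes the current iterate.

1. Perform one iteration of (2) with the metric $\beta\,\mathrm I_N$.
2. Let $\Phi$ be the cell of $x$. If $\nabla_\Phi G(x)=0$, end the cycle. Otherwise, apply Proposition 2.1 to $f=G_\Phi(x+\cdot)-G(x)$ on $V_\Phi$, for $\rho=1,\frac12,\frac14,\dots$, until the resulting direction $h_\rho$ is long. The *candidates* are $h_\rho$ and, if $\rho<1$, the short direction $h_{2\rho}$.
3. If $x+h\notin\Phi$ for some candidate $h$, move to the first point of $[x,x+h]$ outside $\Phi$ and return to Step 2.
4. Otherwise, move to $x+h$ for a candidate $h$ minimizing $G(x+h)$, and end the cycle.

Each move in Steps 3 and 4 counts as one iteration of (2), with the metric (3).

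**Remark 2.3.** The search in Step 2 terminates, since a short direction at radius $\rho$ implies $\|\nabla_\Phi G(x)\|\le\beta\rho+4L\rho^3$. Step 3 lowers the dimension of the cell. A cycle therefore has at most $K=N+1$ iterations, and one can take $K=2$ when $R=0$.

## 3 Convergence Analysis

We denote by $z_k$ the iterate at the beginning of cycle $k$, and we set $\Delta_k=G(z_k)-G(z_{k+1})$.

### 3.1 Descent properties

**Lemma 3.1.** *Under Assumption 2.1, every iteration of Algorithm 1 satisfies* (W) *and*

$$G(x_{\ell+1})\le G(x_\ell)-\mu\|d_\ell\|^4,\qquad\mu:=\min\{\beta/38,\,L/2\}. \tag{9}$$

*In Step 1, we also have $\operatorname{dist}(0,\partial G(x_{\ell+1}))\le2\beta\|d_\ell\|$.*

*Proof.* Assume by induction that $x_\ell\in E$. In Step 1, we have $-\nabla F(x_\ell)-\beta d_\ell/\gamma_\ell\in\partial R(x_{\ell+1})$. The monotonicity of $\partial R$ gives

$$\|d_\ell\|\le\gamma_\ell\beta^{-1}\operatorname{dist}(0,\partial G(x_\ell))\le1.$$

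The step thus lies in $E_1$, which yields (S) and the subgradient bound. By (7), $G$ decreases by at least $\beta\|d_\ell\|^2/38$, and (9) follows.

In Steps 3 and 4, the step is $d_\ell=th$, where $t\in(0,1]$ and $h$ satisfies (8). This gives (9) and the second part of (W). With the notation of Lemma 2.1, (4) and (8) also yield

$$F(x_{\ell+1})-F(x_\ell)-\langle\nabla F(x_\ell),d_\ell\rangle=G(x_{\ell+1})-G(x_\ell)-\langle s,d_\ell\rangle\le-\tfrac{19}{20}\langle s,d_\ell\rangle=\tfrac12\|d_\ell\|^2_{A_\ell}.\qquad\square$$

The gradient at the iterates themselves need not be of order $\Delta_k^{3/4}$. We will apply the KL inequality at auxiliary points instead.

**Lemma 3.2.** *Under Assumption 2.1, if $\Delta_k<L/2$, there exist a cell $\Phi$ and $y_k\in\Phi$ such that*

$$G(z_{k+1})\le G(y_k)\le G(z_k),\qquad\|y_k-z_{k+1}\|\le3(2\Delta_k/L)^{1/4},\qquad\|\nabla_\Phi G(y_k)\|\le54L^{1/4}\Delta_k^{3/4}.$$

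*Proof.* If the cycle ends in Step 2, take $y_k=z_{k+1}$. Otherwise, it ends with a move from some $x\in\Phi$ in Step 4. By (8),

$$\Delta_k\ge G(x)-G(x+h_\rho)\ge L\rho^4/2.$$

Hence $\rho\le(2\Delta_k/L)^{1/4}<1$. Take $y_k=x+h_{2\rho}\in\Phi$. The bounds on $G(y_k)$ follow from (8) and the choice made in Step 4. Finally, $\|y_k-z_{k+1}\|\le3\rho$ and $\|\nabla_\Phi G(y_k)\|\le32L\rho^3$. $\square$

### 3.2 Convergence theorem

The next lemma adapts the standard summation argument [2] to cycles of variable duration.

**Lemma 3.3.** *Let $(x_\ell)_{\ell\in\mathbb N}$ be a sequence along which $G$ is nonincreasing, with values in $[\xi,\xi+1]$. Suppose that it is divided into cycles, where cycle $k$ starts at $z_k$ and has $n_k\ge1$ iterations. Set $e_k=G(z_k)-\xi$. Let $\theta\in[3/4,1)$, $p=4\theta/3$ and $c,C>0$. Assume that, for every $k$,*

$$\Delta_k\ge c\,n_k\,e_k^{\,p},\qquad\sum_{\ell\text{ in cycle }k}\|d_\ell\|\le C\Delta_k^{1/4}. \tag{10}$$

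*Then, for every $\ell\ge1$,*

$$G(x_\ell)-\xi\le\varepsilon_\ell,\qquad\sum_{i\ge\ell}\|d_i\|\le\frac{Cc^{-3/4}}{1-\theta}\,\varepsilon_\ell^{1-\theta},$$

*where $\varepsilon_\ell=\exp(1-c\ell)$ if $\theta=3/4$, and $\varepsilon_\ell=\big(c(1-1/p)\ell\big)^{-3/(4\theta-3)}$ otherwise.*

*Proof.* Let iteration $\ell$ belong to cycle $k$. We may assume that $e_k>0$, since otherwise all remaining steps vanish. By (10) and $\Delta_k\le e_k$,

$$c\,\ell\le\sum_{i\le k}\Delta_ie_i^{-p}\le\int_{e_k}^1u^{-p}\,du+e_k^{1-p}.$$

This implies $e_k\le\varepsilon_\ell$. Next, (10) gives $\Delta_i^{1/4}\le c^{-3/4}\Delta_ie_i^{-\theta}$ whenever $e_i>0$. Hence

$$\sum_{i\ge k}\Delta_i^{1/4}\le c^{-3/4}\int_0^{e_k}u^{-\theta}\,du,$$

and the second bound follows. $\square$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the sequence generated by Algorithm 1 has finite length and converges to a critical point $\widehat x$ of $G$. The values $G(x_\ell)$ are nonincreasing and converge to $G(\widehat x)$.*

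*Proof.* By Lemma 3.1, the values decrease to some real $\xi$, and $\Delta_k\to0$. Set $e_k=G(z_k)-\xi$ and apply Assumption 2.2 with $B=E$. For large $k$, Lemma 3.2 gives

$$\kappa\,e_{k+1}^\theta\le\kappa\,(G(y_k)-\xi)^\theta\le54L^{1/4}\Delta_k^{3/4}. \tag{11}$$

We may assume that $\theta\ge3/4$ and $e_k\le1$. With $p=4\theta/3$, (11) yields $\Delta_k\ge c_1e_{k+1}^p$, where $c_1=(\kappa/54)^{4/3}L^{-1/3}$. Either $e_{k+1}\ge e_k/2$ or $\Delta_k\ge e_k/2$, so

$$\Delta_k\ge\min\{2^{-p}c_1,\,1/2\}\;e_k^p.$$

Since $n_k\le K$, this and (9) establish (10) for large $k$, with $C=K\mu^{-1/4}$. By Lemma 3.3, the sequence has finite length and converges to some $\widehat x\in E$.

Along the iterations of Step 1, $\operatorname{dist}(0,\partial G(x_{\ell+1}))\to0$. The graph of $\partial R$ is closed, so $\widehat x$ is critical. Finally, $G$ is continuous on its domain, which gives $G(\widehat x)=\xi$. $\square$

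### 3.3 Convergence rate

We call $\theta$ an *exponent at* $\widehat x$ if (6) holds with $\xi=G(\widehat x)$ and with a neighborhood $B$ of $\widehat x$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\theta$ be an exponent at the limit $\widehat x$ of Algorithm 1.*

(i) *If $\theta>3/4$, there exists $\lambda>0$ such that, for every $\ell\ge1$,*

$$G(x_\ell)-G(\widehat x)\le\lambda\,\ell^{-\frac3{4\theta-3}},\qquad\|x_\ell-\widehat x\|\le\lambda\,\ell^{-\frac{3(1-\theta)}{4\theta-3}}.$$

(ii) *If $\theta\le3/4$, both errors are at most $\lambda\tau^\ell$, for some $\lambda>0$ and $\tau\in(0,1)$.*

(iii) *If $\theta<3/4$, the values converge superlinearly over cycles: $e_{k+1}=O\big(e_k^{3/(4\theta)}\big)$, where $e_k=G(z_k)-G(\widehat x)$.*

(iv) *Let $E=\{G\le\min G+1\}$, and let $\theta$ be given by Assumption 2.2 for $\xi=\min G$ and $B=E$. There exists $\upsilon>0$ such that, if $G(x_0)\le\min G+\upsilon$, then $\widehat x$ is a global minimizer and* (i)–(ii) *hold with constants independent of $x_0$.*

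*Proof.* By Lemma 3.2, $y_k\to\widehat x$. Hence (11) holds with the given exponent for large $k$, which proves (iii). As in the previous proof, (10) then holds with the exponent $\max\{\theta,3/4\}$. Lemma 3.3 yields (i) and (ii).

For (iv), take $\upsilon=\min\{\zeta,L/4\}$. With $\xi=\min G$, inequalities (11) and (10) hold from the first cycle on, and their constants do not depend on $x_0$. Lemma 3.3 applies to the whole sequence. $\square$

**Corollary 3.1.** *Suppose that Assumption 2.1 holds and that $F$ is real analytic. If $G(x)-G(\widehat x)\ge c\|x-\widehat x\|^q$ near the limit $\widehat x$, with $c>0$ and $q>1$, then Theorem 3.2*(i)–(iii) *applies with $\theta=1-1/q$. In particular, quartic growth implies linear convergence.*

*Proof.* The Bochnak-Łojasiewicz inequality [4] states that an analytic function $f$ satisfies $\|x-\widehat x\|\,\|\nabla f(x)\|\ge\frac12|f(x)-f(\widehat x)|$ near $\widehat x$. A small neighborhood of $\widehat x$ only meets cells whose closure contains $\widehat x$. Applying the inequality to each corresponding $G_\Phi$, and using the growth condition, we obtain (6) with $\theta=1-1/q$. $\square$

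### 3.4 Optimality of the rate

In this section, $q=1/(1-\theta)$ and $\gamma_\ell\le2-2\sigma$ for a fixed $\sigma\in(0,1)$. The metrics, stepsizes and blocks may be chosen with full knowledge of $G$.

The objective is fixed, while the initial point depends on the number $n$ of iterations and tends to the minimizer as $n\to\infty$. The results are thus lower bounds for uniform guarantees such as Theorem 3.2(iv). They do not assert that every individual trajectory is asymptotically slow.

When $R=0$, we have $\|d_\ell\|^2_{A_\ell}=-\gamma_\ell\langle\nabla G(x_\ell),d_\ell\rangle$. Condition (W) then implies

$$0\le-\langle\nabla G(x_\ell),d_\ell\rangle\le\sigma^{-1}\big(G(x_\ell)-G(x_{\ell+1})\big). \tag{12}$$

**Theorem 3.3.** *Let $\theta\in(3/4,1)$, $R=0$, and*

$$G(a,b)=(b-a^2)^2+|a|^q.$$

*This function satisfies Assumptions 2.1 and 2.2, with exponent $\theta$ at its minimizer $0$. There exists $c>0$ such that the following hold for every $n\ge1$.*

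(i) *There is an initial point from which every sequence (2) satisfying* (W) *obeys*

$$G(x_n)\ge c\,n^{-\frac3{4\theta-3}},\qquad\|x_n\|\ge c\,n^{-\frac{3(1-\theta)}{4\theta-3}}.$$

(ii) *There is an initial point from which every polygonal path $x_0,\dots,x_n$ contained in $\{G\le G(x_0)\}$ obeys $G(x_n)\ge c\,n^{-4/(4\theta-3)}$.*

*Proof.* Since $q>4$, $G$ is $C^4$. It is coercive, and $0$ is its only critical point. Set $u=b-a^2$. The map $(a,b)\mapsto(a,u)$ is a diffeomorphism and $G=u^2+|a|^q$, which gives the exponent $1-1/q$.

Take $x_0=(a_0,a_0^2)$ with $0<a_0\le1$. On every segment, $G\le a_0^q$, so $|a|\le a_0$. The function $|a|^q$ has Lipschitz constant $m=qa_0^{q-1}$ on this range. Let

$$\alpha_\ell=|a_{\ell+1}-a_\ell|,\qquad S=\sum_{\ell<n}\alpha_\ell.$$

If $S<a_0/2$, then

$$\|x_n\|\ge a_0/2,\qquad G(x_n)\ge(a_0/2)^q. \tag{13}$$

Consider one step, and write $\alpha=\alpha_\ell$, $u=u_\ell$ and $v=u_{\ell+1}$. Along this step, $b-a^2$ equals

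$$w(t)=(1-t)u+tv+\alpha^2t(1-t),\qquad t\in[0,1]. \tag{14}$$

(i) Define $\eta\ge0$ by $\eta^2=\sigma^{-1}(G(x_\ell)-G(x_{\ell+1}))+m\alpha$. The expression of $G$, the second part of (W), and (12) give, respectively,

$$|v^2-u^2|\le\eta^2,\qquad w(1/2)^2\le u^2+\eta^2,\qquad2|u|\,|v-u+\alpha^2|\le\eta^2. \tag{15}$$

With $u_+=\max\{u,0\}$, we claim that

$$\alpha^4\le139\,\eta^2+9\,(u_+^2-v_+^2). \tag{16}$$

Suppose first that $|u|\le\eta$. Then $|v|$ and $|w(1/2)|$ are at most $\sqrt2\,\eta$. By (14), $\alpha^2\le11\eta$, and (16) follows from $v_+^2\le2\eta^2$.

Suppose now that $|u|>\eta$. The last inequality in (15) gives $0\le\alpha^2\le u-v+\eta/2$. In particular, $u<0$ forces $v<0$. Two cases remain.

* If $uv\ge0$, then $|u-v|^2\le|u^2-v^2|\le\eta^2$. Thus $\alpha^2\le3\eta/2$ and $v_+^2-u_+^2\le\eta^2$.
* If $u>\eta$ and $v<0$, then $|v|\le\sqrt2\,u$. Thus $\alpha^2\le3u$ and $v_+=0$.

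In both cases, (16) holds.

Summing (16) and using $u_0=0$, we obtain

$$\sum_{\ell<n}\alpha_\ell^4\le139\,(a_0^q/\sigma+mS).$$

Suppose that $S\ge a_0/2$. Then $a_0^q\le mS$, and Hölder's inequality gives

$$S^4\le n^3\sum_{\ell<n}\alpha_\ell^4\le278\,\sigma^{-1}n^3mS.$$

Hence $a_0^{q-4}\ge\sigma/(2224\,q\,n^3)$. Choosing $a_0^{q-4}$ equal to half this value therefore forces (13). This proves (i), because $3q/(q-4)=3/(4\theta-3)$.

(ii) Here $|w(t)|\le a_0^{q/2}$ on each segment. By (14), $\alpha_\ell^2\le8a_0^{q/2}$, so $S\le3na_0^{q/4}$. The choice $a_0=(7n)^{-4/(q-4)}$ forces (13). $\square$

**Remark 3.1.** Consider any MM algorithm which decreases a convex surrogate of $G$, equal to $G$ at $x_\ell$ and majorizing $G$ on the step. Its steps stay in the current level set, so (ii) applies. No such algorithm has a uniform linear rate on this example when $\theta>3/4$, whatever the order of its surrogates.

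The next result shows that three features of our setting cannot be removed in general.

**Theorem 3.4.** *Let $\theta\in(1/2,1)$, and consider one of the following situations.*

(i) Two blocks: *$F(a,b)=(b-a)^2+|a|^q$ and $R=0$, with blocks $a$ and $b$ updated in any order.*

(ii) A curved constraint: *$J=1$, $F(a,b)=b-a^2+|a|^q$, and $R$ is the indicator function of $\{b\ge a^2\}$.*

(iii) Global majorants: *$N=1$, $F(a)=|a|^q$, $R$ is the indicator function of $[-1,1]$, and every model majorizes $F$ on $[-1,1]$.*

*In each case, $G$ satisfies the usual KL inequality with exponent $\theta$ at its minimizer $0$. There exists $c>0$ such that, for every $n\ge1$, there is an initial point from which every sequence (2) satisfying* (W) *obeys*

$$G(x_n)\ge c\,n^{-\frac1{2\theta-1}},\qquad\|x_n\|\ge c\,n^{-\frac{1-\theta}{2\theta-1}}.$$

*Proof.* The exponent is immediate in (iii), and it follows from a linear change of variables in (i). In (ii), the gradient has norm at least 1 in the interior of the constraint set. On the boundary, every subgradient has a tangential component of norm $q|a|^{q-1}/\sqrt{1+4a^2}$.

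Start from $(a_0,a_0)$, $(a_0,a_0^2)$ and $a_0$, respectively, where

$$a_0=\tfrac14(2Cqn)^{-1/(q-2)},\qquad C=\max\{8,1/\sigma\}.$$

Again $|a_\ell|\le a_0$, and we keep the notation $m$, $\alpha_\ell$ and $S$.

In (i), $G$ is 2-strongly convex in $a$. Hence $\alpha_\ell^2\le-\langle\nabla G(x_\ell),d_\ell\rangle$, and (12) gives $\sum_{\ell<n}\alpha_\ell^2\le a_0^q/\sigma$.

In (ii), (7) gives $\langle\nabla F(x_\ell),d_\ell\rangle\le0$. With $u_\ell=b_\ell-a_\ell^2$ and (14), this implies $\alpha_\ell^2\le u_\ell-u_{\ell+1}+m\alpha_\ell$. Since $u_0=0\le u_n$, we get $\sum_{\ell<n}\alpha_\ell^2\le mS$.

In (iii), majorization at the point 1 gives $1\le a_0^q+2m+2A_\ell$, whence $A_\ell\ge1/4$. By (7), $\sum_{\ell<n}\alpha_\ell^2\le8mS$.

If $S\ge a_0/2$, then in all three cases $S^2\le n\sum_{\ell<n}\alpha_\ell^2\le CnmS$. This implies $a_0^{q-2}\ge1/(2Cqn)$, contradicting the choice of $a_0$. Hence (13) holds, and $q/(q-2)=1/(2\theta-1)$. $\square$

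## 4 Construction of the Metrics and Application

### 4.1 Cubic model

In the setting of Proposition 2.1, define

$$P(h)=\langle g,h\rangle+\tfrac12D^2f(0)[h,h]+\tfrac16D^3f(0)[h,h,h]+L\rho^2\|h\|^2.$$

Let $P_1,P_2,P_3$ be its homogeneous parts. For $\|h\|\le\rho$, Taylor's formula gives

$$\tfrac{23}{24}L\rho^2\|h\|^2\le P(h)-f(h)\le\tfrac{25}{24}L\rho^2\|h\|^2,\qquad\|\nabla P(h)-\nabla f(h)\|\le3L\rho^3. \tag{17}$$

Let $M\ge\|D^2f(0)\|+\|D^3f(0)\|+2L$, so that $\|\nabla^2P\|\le M$ on the unit ball.

Directions orthogonal to $g$ will be tilted into descent directions. If $\|u\|=\rho$ and $P_1(u)=0$, set

$$\widetilde u=u\cos\omega-\rho\,\frac g{\|g\|}\sin\omega,\qquad\omega=\frac{L\rho^2}{4M}.$$

Since $\|\widetilde u-u\|\le\rho\omega$, we have

$$\|\widetilde u\|=\rho,\qquad P_1(\widetilde u)<0,\qquad|P_2(\widetilde u)-P_2(u)|+|P_3(\widetilde u)-P_3(u)|\le L\rho^4/4. \tag{18}$$

Finally, set

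$$\psi_h(t)=\tfrac{19}{20}P_1(h)+tP_2(h)+t^2P_3(h),\qquad U=\{h:\psi_h<0\text{ on }[0,1]\}.$$

The set $U$ is open, and $P(th)=\frac t{20}P_1(h)+t\psi_h(t)$. By (17), inequality (8) holds whenever $\|h\|\le\rho$ and $\psi_h\le0$ on $[0,1]$.

The following lemma relies on $P$ having degree at most three.

**Lemma 4.1.** *Let $h\ne0$. Suppose that $\psi_h\le0$ on $[0,1]$ and that $\psi_h(t_0)=0$ for some $t_0\in[0,1)$. Then $h$ yields a long direction explicitly.*

*Proof.* If $P_1(h)<0$, then $t_0$ is an interior maximizer of $\psi_h$, hence a double root. Since $\psi_h$ has degree at most two and $\psi_h(0)<0$, it is nonpositive on $\mathbb R$. Thus $\rho h/\|h\|$ is a long direction.

If $P_1(h)=0$, then $P_2(h)\le0$. Choose $u=\pm\rho h/\|h\|$ with $P_3(u)\le0$. By (17) and (18),

$$f(t\widetilde u)\le tP_1(\widetilde u)+\big(\tfrac14-\tfrac{23}{24}\big)L\rho^4t^2\qquad(0\le t\le1).$$

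Hence $\widetilde u$ is a long direction. $\square$

### 4.2 Computation of the directions

We use the damped Newton step of [21] for the logarithm of a polynomial, which is self-concordant along lines where the polynomial has only real roots [12]. As in [7, 14], a failure of the expected convex behavior is turned into progress.

*Proof of Proposition 2.1.* We construct points $v_i\in U$ with $\|v_i\|<\rho$ and increasing depths $\delta_i=-P(v_i)>0$. Start from

$$v_0=-\min\{1/M,\ \rho/(2\|g\|)\}\,g.$$

Then $P(tv_0)\le\frac t2P_1(v_0)$ on $[0,1]$. Hence $v_0\in U$ and $\delta_0\ge|P_1(v_0)|/2$.

*Choice of a path.* If $\|\nabla P(v_i)\|\le L\rho^3$, stop: by (17), $v_i$ is a short direction. Otherwise, form

$$B_i=\nabla^2P(v_i)+\frac2{\delta_i}\nabla P(v_i)\nabla P(v_i)^\top.$$

If $B_i$ is SPD, let $w=-B_i^{-1}\nabla P(v_i)$. If it is not, choose $w\ne0$ with $\langle w,B_iw\rangle\le0$. Consider

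$$\chi(s)=-\frac2{\delta_i}P(v_i+sw)-1.$$

This polynomial has degree at most three, and $\chi(0)=1$. If it has no positive root, or no negative root, let $\Gamma$ be the corresponding half-line issuing from $v_i$.

Otherwise, $\chi$ has two real roots, so $\chi(s)=\prod_{j=1}^3(1+c_js)$ with real $c_j$, not all zero. We have

$$0<\sum_jc_j^2=\chi'(0)^2-\chi''(0)=\frac2{\delta_i}\langle w,B_iw\rangle=:\nu_i^2,$$

where we take $\nu_i>0$. By the choice of $w$, the matrix $B_i$ is then SPD, and $\sum_jc_j=\chi'(0)=\nu_i^2$. Let $\Gamma$ be the segment from $v_i$ to $v_i+s_iw$, where $s_i=1/(1+\nu_i)$. Since $|c_j|s_i<1$, we have $\chi>0$ on $[0,s_i]$. Moreover,

$$\log\chi(s_i)\ge s_i\nu_i^2-\sum_{n\ge2}\frac{(s_i\nu_i)^n}n=\nu_i-\log(1+\nu_i)\ge\tfrac13\min\{\nu_i,\tfrac12\}^2. \tag{19}$$

In all cases, $P<-\delta_i/2$ on $\Gamma$.

*Update.* If $\Gamma$ stays in the open set $U\cap\{\|\cdot\|<\rho\}$, then it is a segment. We let $v_{i+1}$ be its endpoint and call this a *Newton update*. By (19),

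$$\delta_{i+1}\ge\delta_i\big(1+\tfrac16\min\{\nu_i,\tfrac12\}^2\big). \tag{20}$$

Otherwise, let $h$ be the first point of $\Gamma$ outside this open set. Then $0<\|h\|\le\rho$ and $\psi_h\le0$ on $[0,1]$. There are three cases.

* If $\psi_h$ vanishes in $[0,1)$, Lemma 4.1 gives a long direction and we stop.
* If it does not, and $\|h\|=\rho$, then $h$ is a long direction and we stop.
* In the remaining case, $\psi_h<0$ on $[0,1)$ and $\psi_h(1)=0$.

In the last case, $|P_1(h)|=20|P(h)|>10\delta_i$. Let $t^*$ minimize $P(th)$ on $[0,1]$, and let $D=-P(t^*h)$. Applying (5) to $t\mapsto P(th)+D/2$ gives $|P_1(h)|\le9D$. In particular, $D>|P(h)|$, so $0<t^*<1$. We set $v_{i+1}=t^*h\in U$, and $\delta_{i+1}>\frac{10}9\delta_i$.

*Number of updates.* All depths are at most $\overline\delta=\|g\|+M$. Call an index *slow* if it corresponds to a Newton update with $\nu_i\le1/2$. Every other update multiplies the depth by at least $25/24$. There are at most $\log_{25/24}(\overline\delta/\delta_0)$ of those.

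For a slow index, the Cauchy-Schwarz inequality gives

$$\nabla^2P(v_i)\succeq(1-\nu_i^2)B_i\succeq\tfrac34B_i.$$

Let $i<j$ be slow, and let $d=v_j-v_i$. Since $\nabla^2P$ is affine,

$$P(v_j)-P(v_i)=\langle\nabla P(v_i),d\rangle+\tfrac13\langle d,\nabla^2P(v_i)d\rangle+\tfrac16\langle d,\nabla^2P(v_j)d\rangle.$$

The right-hand side is at least

$$-\nu_i\sqrt{\delta_i/2}\,\|d\|_{B_i}+\tfrac14\|d\|^2_{B_i}\ge-\nu_i^2\delta_i/2.$$

Together with (20), this yields

$$\nu_i^2\delta_i/6\le\delta_{i+1}-\delta_i\le\delta_j-\delta_i\le\nu_i^2\delta_i/2.$$

Thus each slow update before $j$ multiplies the gap to $\delta_j$ by at most $2/3$. On the other hand, the procedure did not stop at $i$, and $\|B_i\|\le4M/3$. Hence

$$L^2\rho^6<\|\nabla P(v_i)\|^2\le\tfrac23M\nu_i^2\delta_i\le4M(\delta_j-\delta_i).$$

The number of slow indices is therefore at most $2+\log_{3/2}\big(4M\overline\delta/(L^2\rho^6)\big)$. In particular, the procedure terminates. $\square$

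**Remark 4.1.** Each update requires one evaluation of $\nabla^2P$, one symmetric factorization, and the real roots of a few univariate polynomials of degree at most four. Indeed, the exit point on $\Gamma$ is a zero of $P_1(h)$, of $\psi_h(1)$, of $\|h\|^2-\rho^2$, or of the discriminant of $\psi_h$. For a fixed problem, an iteration of Algorithm 1 thus costs $O\big(\log^2(2+1/\|g\|)\big)$ factorizations, where $g=\nabla_\Phi G(x)$.

### 4.3 Majorization along the whole step

For smooth objectives, the optimal rates can also be reached under the stronger condition (S). This is an existence result, and we claim no bound on the cost of the corresponding metrics.

**Lemma 4.2.** *Let $P$ be a polynomial of degree at most three, with $P(0)=0$ and $\nabla P(0)\ne0$. Either $P$ is nonincreasing along a half-line issuing from $0$, or there exist a critical point $h$ of $P$ and numbers $a,b>0$ such that*

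$$\frac d{dt}P(th)=-(1-t)\big(a(1-t)+bt\big). \tag{21}$$

*Proof.* Suppose that there is no such half-line. Then $P_2(u)>0$ whenever $u\ne0$ and $P_1(u)=0$, since otherwise $u$ or $-u$ would generate one.

Let $W$ be the set of vectors $h$ for which $t\mapsto P(th)$ is nonincreasing on $[0,1]$. It is closed, star-shaped, and contains no half-line issuing from $0$. It is therefore compact. Let $h$ minimize $P$ on $W$. Then $P(h)<0$, and the preceding observation gives $P_1(h)<0$.

The polynomial $\pi(t)=\frac d{dt}P(th)$ has degree at most two. It is negative at $0$, nonpositive on $[0,1]$, and positive somewhere beyond. It thus has no double root, so it is negative on $[0,1)$. Minimality gives $\pi(1)=0$, and hence $\pi'(1)>0$. This proves (21).

For $h'$ near $h$, the derivative of $t\mapsto P(th')$ has a simple root $t'$ near 1. It is negative on $[0,t')$, and positive from $t'$ to a fixed number larger than 1. Hence $t'h'\in W$ and

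$$P(h')\ge P(t'h')\ge P(h).$$

So $h$ is a local minimizer of $P$. $\square$

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $R=0$. For every $x_0$, there exist SPD matrices such that (2), with $\gamma_\ell\equiv1$, satisfies* (S) *at every iteration, and the conclusions of Theorem 3.1 and Theorem 3.2*(i), (ii), (iv) *hold.*

*Proof.* We describe a cycle starting from a noncritical point $x=z_k$. At a critical point, the sequence stays constant. Let $f=F(x+\cdot)-F(x)$.

For each $\rho$, Lemma 4.2 gives one of two outcomes. The *long* outcome is a vector $h$ of norm $\rho$ such that $P$ is nonincreasing on $[0,h]$. The *short* outcome is a critical point of $P$ of norm less than $\rho$ satisfying (21). Halve $\rho$, starting from 1, until the outcome is long. This happens by (17) and the argument of Remark 2.3. Set $\Lambda=L\rho^4$.

*The long segment.* If $P_1(h)=0$, replace $h$ by $\widetilde h$. By (18), in either case $P_1(h)<0$ and $\frac d{dt}P(th)\le\frac34\Lambda t$ on $[0,1]$. Let $\varphi(t)=f(th)$. Taylor's formula gives

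$$\varphi'(0)<0,\qquad\varphi'(t)\le\big(\tfrac34-2+\tfrac16\big)\Lambda t\le-\Lambda t\qquad(0\le t\le1).$$

Hence $D:=-\varphi(1)\ge\Lambda/2$. We have $|\varphi|\le D$ and $|\varphi^{(4)}|\le\Lambda$ on $[0,1]$. Applying (5) to the cubic Taylor polynomial of $\varphi$, we obtain

$$|\varphi'''|\le192(D+\Lambda/24)+\Lambda\le T:=210D.$$

Divide the segment into $n=\lceil T/\Lambda\rceil\le212D/\Lambda$ equal steps, and let $s=1/n$. At the starting parameter $t$ of a step, put $a=-\varphi'(t)>0$. Then

$$-\Lambda s\ge\varphi'(t+s)\ge-a+\varphi''(t)s-Ts^2/2.$$

Since $Ts\le\Lambda$, it follows that $\varphi''(t)+Ts/3\le a/s$. Consequently,

$$\varphi(t+\tau)\le\varphi(t)-a\tau+\frac a{2s}\tau^2\qquad(0\le\tau\le s).$$

By (4), this is (S) for the step $sh$ and the metric (3) with $\gamma=1$.

*The short step.* If $\rho<1$, let $h'$ be the short outcome at radius $2\rho$, and let $\overline P$ be the corresponding model. By (17) and (21), with $a=-\langle g,h'\rangle$,

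$$f(th')\le\overline P(th')\le-at+at^2\qquad(0\le t\le1).$$

This gives (S) for the step $h'/2$. Let $D'=-f(h'/2)$ be its decrease. Integrating (21) shows that $\overline P(h'/2)\le\overline P(h')/2$, so $-\overline P(h')\le2D'$. By (17), the point $y_k=x+h'$ satisfies

$$0\le F(x)-F(y_k)\le2D'+17\Lambda,\qquad\|\nabla F(y_k)\|\le24L^{1/4}\Lambda^{3/4}. \tag{22}$$

*The cycle.* Take the short step if $\rho<1$ and $D'\ge\Lambda$. Otherwise, traverse the long segment. In both cases, $\Delta_k\ge\Lambda/2$, and the cycle has length at most $\rho\le(2\Delta_k/L)^{1/4}$.

Let $\xi=\lim F(z_k)$ and $e_k=F(z_k)-\xi$. Take $\theta\ge3/4$ in (6), and let $p=4\theta/3$. For large $k$, we have $\rho<1$ and $e_k\le\zeta$, so (6) and (22) give

$$e_k\le2D'+17\Lambda+C_1\Lambda^{1/p},\qquad C_1=(24L^{1/4}/\kappa)^{1/\theta}.$$

Recall that $\Lambda\le2\Delta_k\le2$ and $p\ge1$. For a constant $C_2$ depending only on $C_1$ and $p$, we obtain the following.

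* For a short step, $n_k=1$ and $e_k^p\le C_2\Delta_k$.
* For a long segment, $n_k\le212\Delta_k/\Lambda$ and $e_k^p\le C_2\Lambda$.

Thus (10) holds, and Lemma 3.3 gives finite length and convergence to some $\widehat x$. Since $y_k\to\widehat x$ and $\nabla F(y_k)\to0$, the limit is critical. The rates, and their uniformity near the minimizers, follow from Lemma 3.3 exactly as in Theorem 3.2. $\square$

### 4.4 Phase retrieval

The criterion minimized in the experiments of [8] has the form

$$G(x)=\sum_{s=1}^S\Big(\tfrac12\big|[Tx]^{(s)}\big|^2-z^{(s)}\sqrt{\big|[Tx]^{(s)}\big|^2+\delta^2}\Big)+\sum_{n=1}^N\vartheta_n\big|x^{(n)}-\overline\omega_n\big|^{\pi_n}+\iota_{\mathcal C}(x).$$

Here $T$ is a complex matrix, $\delta>0$, $\vartheta_n>0$, $\pi_n\in\{1,2\}$, and $\iota_{\mathcal C}$ is the indicator function of a product of closed intervals. The first sum is real analytic and bounded below. Include in $F$ this sum and the terms with $\pi_n=2$. The remaining function $R$ is polyhedral, and Assumptions 2.1 and 2.2 hold.

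Algorithm 1 therefore converges to a critical point from every feasible initial point. By Corollary 3.1, convergence is linear whenever the limit is a strict local minimizer with quartic growth, even if the Hessian is singular or strict complementarity fails. Such degeneracy can occur in this data term: when $z^{(s)}=\delta$, the $s$-th summand equals a constant plus $\omega^4/(8\delta^2)+O(\omega^6)$, where $\omega=|[Tx]^{(s)}|$.

These guarantees concern the number of iterations. Each iteration of Algorithm 1 uses matrix factorizations, and we make no claim on its running time relative to the diagonal metrics of [8].
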